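# On self-concordant barriers for convex polynomial constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The barriers of Nesterov, Chares, and Roy and Xiao for power cones let interior-point methods handle constraints such as $y^4\le t$. We construct a barrier for constraints given by arbitrary polynomials that are convex on all of $\mathbb R^n$. More generally, let a cone have a $\nu$-self-concordant barrier, and let a polynomial map of degree at most $d$ on $\mathbb R^n$ be concave with respect to it. We give the preimage of the interior of the cone a barrier with parameter $O(\nu+d^4n)$. It is the minimum of an explicit function over one auxiliary $n\times n$ matrix. For fixed $d$, this yields a deterministic method that minimizes the maximum of $m$ normalized convex polynomials over the unit ball, to accuracy $\epsilon$, in $O(\sqrt{m+n}\,\log((m+n)/\epsilon))$ iterations. When $d\ge4$ and $m\le n^2$, each iteration takes $O(mn^d)$ arithmetic operations, which is the size of a dense input.

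## 1 Introduction

An interior-point method needs a self-concordant barrier for its feasible set. Let $X$ be an open convex set. A convex $C^3$ function $F:X\to\mathbb R$ is a *$\nu$-self-concordant barrier* for $X$ if it tends to infinity at the boundary of $X$ and

$$|D^3F(x)[h,h,h]|\le 2\,D^2F(x)[h,h]^{3/2},\qquad DF(x)[h]^2\le\nu\,D^2F(x)[h,h]\tag{1}$$

for all $x\in X$ and all $h$. With such a barrier, path following gains a digit of accuracy in $O(\sqrt\nu)$ Newton steps [13, 14].

Every convex body in $\mathbb R^n$ has barriers with $\nu=O(n)$, such as the universal barrier [14] and the entropic barrier [4]. These involve $n$-dimensional integrals that in general can only be estimated by sampling. The barriers used in computation are instead assembled from a short list of examples by composition rules [14, Chapter 5].

Those rules cover every convex quadratic constraint. To our knowledge, no comparable construction is known for general convex polynomials, even of degree four. Convex polynomial programs are treated by the ellipsoid method, as in [17], or by other cutting-plane methods [9]. This note supplies a composition rule for polynomials of every degree.

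## 2 Self-concordant barriers for convex polynomial constraints

The difficulty already appears for $y^4<t$. No positive multiple of $-\log(t-y^4)$ is self-concordant, because its second derivative in $y$ vanishes too quickly at $y=0$. Nesterov [12] introduced the power cone to handle such constraints. Chares [6] improved the barrier, which here reads

$$-\log\left(t^{1/2}-y^2\right)-\tfrac34\log t .$$

Roy and Xiao [16] proved his conjecture that an analogous formula gives an $(r+1)$-self-concordant barrier for the generalized power cone $\{\prod_{i=1}^r x_i^{\alpha_i}\ge\|z\|_2\}$. Zhang, Fu and Dai [20] recently found the optimal parameter in dimension three.

Some irrational operation is unavoidable. For any $\nu$-self-concordant barrier $F$ of $\{y^4<t\}$, the standard ellipsoid inclusions [13, Chapter 5] put $t^{1/2}F_{yy}(t,0)$ between $1$ and $(\nu+2\sqrt\nu)^2$. Hence the Hessian of $F$ is not a rational function.

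Power cones apply when a polynomial is presented as a sum of powers, and the parameter then grows with the number of terms. Semidefinite representations apply to sos-convex polynomials [7], but convex polynomials need not be sos-convex [1]. Our construction uses only convexity and the degree.

Let $\mathcal K\subset\mathbb R^k$ be a closed, pointed convex cone with nonempty interior, and let $B$ be a $\nu$-self-concordant barrier for its interior. Let $P:\mathbb R^n\to\mathbb R^k$ be a polynomial map of degree at most $d$, where $d\ge2$. We assume that $P$ is *$\mathcal K$-concave*:

$$-D^2P(x)[h,h]\in\mathcal K\qquad\text{for all }x,h\in\mathbb R^n .$$

Given a matrix $C$, we consider the set

$$X=\{(x,z):P(x)+Cz\in\operatorname{int}\mathcal K\},\tag{2}$$

which we assume is nonempty. We also assume that

$$\text{no }h\ne0\text{ satisfies }D^2P(x)[h,h]=0\text{ for all }x.\tag{3}$$

This loses no generality. By concavity, such directions form a subspace on which $DP(x)$ does not depend on $x$. A linear change of variables moves them into $z$.

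Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and put $\kappa=1600d^4$. For an invertible $n\times n$ matrix $L$, define

$$\psi(x,z,L)=\mathbb E\,P(x+Lg)+Cz,\qquad \Phi(x,z,L)=B(\psi(x,z,L))-\kappa\log|\det L|,\tag{4}$$

with $\Phi=+\infty$ unless $\psi\in\operatorname{int}\mathcal K$. No integration is needed to evaluate $\psi$. By Wick's formula it is a polynomial in $x$, $z$ and $LL^T$. For $y^4<t$, for instance,

$$\Phi=-\log\left(t-y^4-6y^2L^2-3L^4\right)-\kappa\log|L| .$$

The barrier is obtained by minimizing over $L$. In this example the minimization produces the square root that Chares' formula contains explicitly.

The setting includes the following constraints.

- Systems of $m$ convex polynomial inequalities, with $\nu=m$.
- Matrix-concave polynomial matrix inequalities of order $r$, with $\nu=r$.
- Inequalities $\prod_{i=1}^r p_i(x)^{\alpha_i}\ge\|z\|_2$, $p_i(x)\ge0$, with concave polynomials $p_i$. Here $\nu=r+1$ by [16].

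As for the barriers of Tunçel and Nemirovski [19], the parameter will not depend on the number of terms in the constraint. Its linear dependence on $n$ is natural. Bubeck, Cohen, Lee and Li [3] showed that symmetric barriers for the $\ell_p$ ball, $p\ne2$, need parameter $n$ up to logarithmic factors.

Several ingredients have precedents. Maximizing $\det L$ subject to a Gaussian average goes back to Lewis [11]. The convexity and the optimality condition of this problem are familiar from Gaussian variational inference [5, 15]. Lee and Sidford [10] defined a barrier for linear constraints by an inner optimization, and Song and Zhang [18] did so for linear matrix inequalities. Our treatment of the outer barrier $B$ follows the compatibility arguments in [14, Section 5.1] and [16, Lemma 1]. The main new step is Lemma 1 below, an inequality for convex polynomials whose constant does not depend on the dimension.

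We prove the following two theorems.

**Theorem 1.** *Let $\mathcal K$, $B$, $P$ and $C$ be as above; in particular, $P$ has degree at most $d$, is $\mathcal K$-concave on $\mathbb R^n$, and satisfies (3). For every $(x,z)\in X$ the minimum*

$$F(x,z)=\min_L\Phi(x,z,L)$$

*is attained, and $\frac98F$ is a self-concordant barrier for $X$ with parameter*

$$\tfrac98\,\nu+1800\,d^4n .$$

**Theorem 2.** *Fix $d\ge2$. Let $f_1,\dots,f_m$ be convex polynomials on $\mathbb R^n$ of degree at most $d$, with $N$ monomials in total. Suppose that the absolute values of the coefficients of each $f_i$ sum to at most one. For $0<\epsilon<1$, a deterministic algorithm finds a point $x$ with $\|x\|_2\le1$ and*

$$\max_i f_i(x)\le\min_{\|y\|_2\le1}\max_i f_i(y)+\epsilon$$

*in $O\big(\sqrt{m+n}\,\log((m+n)/\epsilon)\big)$ iterations. Each iteration takes $O(N+mn^3+m^2n^2+m^3)$ arithmetic operations. The implied constants depend only on $d$.*

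For $d\ge4$ and $m=O(n)$, the total cost is $O(mn^{d+1/2}\log(n/\epsilon))$. Cutting-plane methods [9] use $O(n\log(n/\epsilon))$ subgradients, which gives $O(mn^{d+1}\log(n/\epsilon))$ on dense inputs. Theorem 2 improves this by a factor of $\sqrt n$. The operation counts refer to exact real arithmetic, and we have not optimized the constants.

## 3 Proofs of main results

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. We use the following standard facts.

- *Markov's and Chebyshev's inequalities* [2, Chapter 5]. If a real or complex polynomial $r$ of degree at most $j$ satisfies $|r|\le1$ on $[-1,1]$, then $|r'(1)|\le j^2$ and $|r(\lambda)|\le(2\lambda)^j$ for $\lambda\ge1$.
- *Hypercontractivity* [8, Chapter 5]. If $r$ has degree at most $j$ and $p\ge2$, then $\|r(g)\|_{L^p}\le(p-1)^{j/2}\|r(g)\|_{L^2}$.
- *Recession directions* [14, Section 2.3]. For $y\in\operatorname{int}\mathcal K$ and $e\in\mathcal K$,

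$$D^2B(y)[e,e]^{1/2}\le-DB(y)[e].\tag{5}$$

We begin with two lemmas on convex polynomials.

**Lemma 1** (Even convex polynomials)**.** *Let $\varphi$ be a convex polynomial on $\mathbb R^n$ of degree at most $d$ that is even in each variable. Let $\mathbf 1=(1,\dots,1)$ and $a_i=\partial_i\varphi(\mathbf 1)$. Then, for all $h$,*

$$D^2\varphi(\mathbf 1)[h,h]\le6d^3\sum_{i=1}^n a_ih_i^2 .$$

*Proof.* Write $Q=D^2\varphi(\mathbf 1)$ and $\theta=\frac12+\frac1{2d}$. The form $Q$ is positive semidefinite, and each $a_i$ is nonnegative.

We first treat indicator vectors. Let $S\subseteq T\subseteq\{1,\dots,n\}$, $a=\sum_{i\in S}a_i$ and $b=\sum_{i\in T}a_i$. We claim that

$$Q[\mathbf 1_S,\mathbf 1_T]\le3d^2a^\theta b^{1-\theta}.\tag{6}$$

Let $p(s,t)$ be the value of $\varphi$ at the vector equal to $s$ on $S$, to $t$ on $T\setminus S$, and to $1$ elsewhere. Then $p$ is convex and even in each variable, and

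$$p_s(1,1)=a,\qquad p_t(1,1)=b-a,\qquad Q[\mathbf 1_S,\mathbf 1_T]=p_{ss}(1,1)+p_{st}(1,1).$$

The polynomial $p_s(\cdot,1)$ is odd and nondecreasing, so its absolute value is at most $a$ on $[-1,1]$. Markov's inequality gives $p_{ss}(1,1)\le d^2a$, and in the same way $p_{tt}(1,1)\le d^2b$. By convexity,

$$|p_{st}(1,1)|\le d^2\sqrt{ab}.\tag{7}$$

This proves (6) if $a=0$. Otherwise let $R=(b/a)^{1/d}$, so that $a\le a^\theta b^{1-\theta}=\sqrt{ab/R}$. It suffices to show that

$$|p_{st}(1,1)|\le2d^2\sqrt{ab/R}.\tag{8}$$

For $R\le4$ this follows from (7).

Suppose $R>4$, and put $\lambda=R/2$. Convexity and evenness give, for $|t|\le1$,

$$\begin{aligned}
(\lambda-1)\,p_s(1,t)&\le p(\lambda,t)-p(1,t)\\
&\le\big(p(\lambda,1)-p(1,1)\big)+\big(p(1,1)-p(0,0)\big)\\
&\le(\lambda-1)\,p_s(\lambda,1)+b .
\end{aligned}$$

By Chebyshev's inequality, $p_s(\lambda,1)\le aR^{d-1}=b/R$. Since $\lambda-1\ge R/4$, we get $p_s(1,t)\le5b/R$ for $|t|\le1$.

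The polynomial $t\mapsto p_s(1,t)$ is nonnegative on $\mathbb R$. It therefore equals $|r(t)|^2$ for a complex polynomial $r$ of degree at most $d/2$. Applying Markov's inequality to $r$ yields

$$|p_{st}(1,1)|\le2|r(1)|\,|r'(1)|\le2\sqrt a\cdot\frac{d^2}4\sqrt{5b/R}.$$

This proves (8), and hence (6).

Next let $h\ge0$, and put $W(t)=\sum_{i:h_i>t}a_i$. Since $h=\int_0^\infty\mathbf 1_{\{h>t\}}\,dt$, inequality (6) gives

$$Q[h,h]\le6d^2\iint_{s>t>0}W(s)^\theta W(t)^{1-\theta}\,ds\,dt .$$

The weighted arithmetic-geometric mean inequality bounds the integrand by

$$\theta\,W(s)(s/t)^{1-1/d}+(1-\theta)\,W(t)(t/s)^{1+1/d}.$$

Integrate the first term over $t\in(0,s)$ and the second over $s\in(t,\infty)$. The double integral is then at most

$$d\int_0^\infty tW(t)\,dt=\frac d2\sum_i a_ih_i^2 .$$

Thus $Q[h,h]\le3d^3\sum_ia_ih_i^2$ when $h\ge0$. For general $h$, split it into positive and negative parts and use $Q[h,h]\le2Q[h_+,h_+]+2Q[h_-,h_-]$. $\square$

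**Lemma 2** (Gaussian moments)**.** *Let $h\in\mathbb R^n$, let $H$ be symmetric, and put $v=h+Hg$.*

*(a) If $f$ is a convex polynomial of degree at most $d$ and $A=\mathbb E\nabla^2f(g)$, then*

$$\mathbb E\,D^2f(g)[Hg,Hg]\le6d^3\operatorname{tr}(HAH).$$

*(b) If $q$ is a nonnegative polynomial of degree at most $d$, then*

$$\big|\mathbb E\,Dq(g)[v]\big|\le\big(4\sqrt d\,\|h\|+10d\,\|H\|\big)\,\mathbb E\,q(g).$$

*Proof.* (a) After a rotation, we may assume that $H$ is diagonal. The polynomial $\varphi(\ell)=\mathbb E f(\ell_1g_1,\dots,\ell_ng_n)$ is convex and even in each variable. Gaussian integration by parts gives $\partial_i\varphi(\mathbf 1)=\mathbb E\,g_i\partial_if(g)=A_{ii}$. Now apply Lemma 1 in the direction of the diagonal of $H$.

(b) Integration by parts gives $\mathbb E\,Dq(g)[v]=\mathbb E\,q(g)\chi$, where

$$\chi=\langle g,h\rangle+(g^THg-\operatorname{tr}H).$$

The two summands have $L^2$ norms $\|h\|$ and $\sqrt2\,\|H\|$. With $p=4d$, hypercontractivity gives

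$$\|\chi\|_{L^p}\le2\sqrt d\,\|h\|+4\sqrt2\,d\,\|H\| .$$

It also gives $\|q\|_{L^4}\le3^{d/2}\|q\|_{L^2}$. Together with $\|q\|_{L^2}\le\|q\|_{L^1}^{1/3}\|q\|_{L^4}^{2/3}$, this implies $\|q\|_{L^2}\le3^d\|q\|_{L^1}$. For the exponent $p'$ conjugate to $p$, we therefore have

$$\|q\|_{L^{p'}}\le\|q\|_{L^1}^{1-2/p}\|q\|_{L^2}^{2/p}\le\sqrt3\;\mathbb E\,q(g).$$

Hölder's inequality finishes the proof. $\square$

We now turn to $\Phi$. Let $w=(x,z,L)$ lie in its domain. A *direction* is a triple $u=(h,\zeta,H)$ with $H$ symmetric, and the *line* through $w$ in this direction is

$$w+su:=\big(x+sLh,\ z+s\zeta,\ L(I+sH)\big),\qquad I+sH\succ0 .$$

At any of its points, this curve is again a line, with direction $\big((I+sH)^{-1}h,\ \zeta,\ (I+sH)^{-1}H\big)$.

Since $\Phi$ depends on $L$ only through $LL^T$, we identify $L$ with $LO$ for orthogonal $O$. By the polar decomposition, any two points of the domain are then joined by a line. The segment between them stays in the domain, because $\psi$ is $\mathcal K$-concave along it.

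Primes denote derivatives along the line at $s=0$. Put

$$f(\xi)=\langle\nabla B(\psi(w)),P(x+L\xi)\rangle,\qquad A=\mathbb E\nabla^2f(g),\qquad v=h+Hg .$$

The polynomial $f$ is convex by (5). With the derivatives of $B$ taken at $\psi(w)$, define the nonnegative numbers

$$\sigma_1=D^2B[\psi',\psi'],\qquad\sigma_2=DB[\psi'']=\mathbb E\,D^2f(g)[v,v],\qquad\sigma_3=\kappa\|H\|^2 .$$

Differentiating (4) gives

$$\begin{aligned}
\Phi'&=DB[\psi']-\kappa\operatorname{tr}H,\\
\Phi''&=\sigma_1+\sigma_2+\sigma_3,\\
\Phi'''&=D^3B[\psi',\psi',\psi']+3D^2B[\psi',\psi'']+\mathbb E\,D^3f(g)[v,v,v]-2\kappa\operatorname{tr}H^3 .
\end{aligned}\tag{9}$$

So $\Phi$ is convex along lines. With $\vartheta=\nu+\kappa n$, the Cauchy-Schwarz inequality gives

$$|\Phi'|\le\sqrt{\nu\sigma_1}+\sqrt{\kappa n\sigma_3}\le\sqrt{\vartheta\,\Phi''}.\tag{10}$$

If $h=0$ and $\zeta=0$, integration by parts gives $\Phi'=\operatorname{tr}(H(A-\kappa I))$. Hence $A=\kappa I$ whenever $L$ minimizes $\Phi(x,z,\cdot)$. To measure the distance from this condition, set, for $e\ne0$,

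$$r_e(w)=\frac{\langle AL^{-1}e,L^{-1}e\rangle}{\kappa\|L^{-1}e\|^2}=\frac{DB\big[\mathbb E\,D^2P(x+Lg)[e,e]\big]}{\kappa\|L^{-1}e\|^2},\qquad\rho(w)=\sup_{e\ne0}|\log r_e(w)| .$$

Finally, let $\Lambda=26d^3$ and

$$M(u)=\sigma_1+\kappa\|h\|^2+\kappa\|H\|^2 .$$

**Lemma 3** (Local estimates)**.** *If $\rho(w)\le\log2$, then in every direction $u$,*

$$\Lambda^{-1}M(u)\le\Phi''\le\Lambda M(u),\qquad|\Phi'''|\le\tfrac3{\sqrt2}(\Phi'')^{3/2},\qquad|(\log r_e)'|\le2(\Phi'')^{1/2}.$$

*Proof.* For a polynomial vector field $V(g)$, define the seminorm $\|V\|_f=(\mathbb E\,D^2f(g)[V,V])^{1/2}$. Then $\sigma_2=\|v\|_f^2$. The hypothesis says that $\frac\kappa2I\preceq A\preceq2\kappa I$. With Lemma 2(a), it gives

$$\sqrt{\kappa/2}\,\|h\|\le\|h\|_f\le\sqrt{2\kappa}\,\|h\|,\qquad\|Hg\|_f\le\sqrt{12d^3\kappa}\,\|H\|\tag{11}$$

for all $h$ and all symmetric $H$.

Let $\eta=(\sigma_2+\sigma_3)^{1/2}$. By the triangle inequality,

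$$\|h\|_f\le\sqrt{\sigma_2}+\sqrt{12d^3\sigma_3}\le\sqrt{1+12d^3}\,\eta .$$

Therefore

$$\sqrt\kappa\,\|h\|\le5d^{3/2}\eta,\qquad\sqrt\kappa\,\|H\|\le\eta .\tag{12}$$

In the other direction, (11) gives $\sigma_2\le(2+12d^3)(\kappa\|h\|^2+\sigma_3)$. These bounds prove the first assertion.

Combining (12) with Lemma 2(b), every nonnegative polynomial $q$ of degree at most $d$ satisfies

$$\big|\mathbb E\,Dq(g)[v]\big|\le\frac{25d^2}{\sqrt\kappa}\,\eta\;\mathbb E\,q(g).\tag{13}$$

Take $q(g)=D^2f(g)[v,v]$. It is nonnegative, has degree at most $d$ and has mean $\sigma_2$. Moreover,

$$Dq(g)[v]=D^3f(g)[v,v,v]+2D^2f(g)[v,Hv].$$

Apply (11) to $Hv=Hh+H^2g$, and then use (12). This gives $\|Hv\|_f\le11d^{3/2}\eta\|H\|$, and so

$$2\big|\mathbb E\,D^2f(g)[v,Hv]\big|\le\frac{11d^{3/2}}{\sqrt\kappa}\,\eta\cdot2\sqrt{\sigma_2\sigma_3}\le\frac{11d^{3/2}}{\sqrt\kappa}\,\eta^3 .$$

Since $\sqrt\kappa=40d^2$ and $d\ge2$, we conclude that

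$$\big|\mathbb E\,D^3f(g)[v,v,v]\big|+2\kappa|\operatorname{tr}H^3|\le\frac{25d^2+11d^{3/2}+2}{\sqrt\kappa}\,\eta^3\le\eta^3 .$$

Because $-\psi''\in\mathcal K$, inequality (5) gives $|D^2B[\psi',\psi'']|\le\sigma_1^{1/2}\sigma_2$. Substituting in (9),

$$|\Phi'''|\le2\sigma_1^{3/2}+3\sigma_1^{1/2}\eta^2+\eta^3 .$$

On the quarter circle $a^2+\eta^2=1$, the function $2a^3+3a\eta^2+\eta^3$ has derivative $3\eta(\eta-a)$ with respect to $a$. Its maximum is therefore $3/\sqrt2$, attained at $a=\eta$. This proves the second assertion.

For the third assertion, $(\log r_e)'$ is a sum of three terms. Differentiating $DB$ contributes at most $\sigma_1^{1/2}$ in absolute value, by (5). Differentiating the expectation contributes at most $25d^2\eta/\sqrt\kappa$, by (13) with $q(g)=D^2f(g)[L^{-1}e,L^{-1}e]$. The denominator contributes at most $2\|H\|$. The total is at most $\sigma_1^{1/2}+\eta\le2(\Phi'')^{1/2}$. $\square$

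**Lemma 4** (Stability)**.** *Suppose that $\rho(w)\le\frac13$ and that $\ell=(\Phi'')^{1/2}$ satisfies $0<\ell\le\frac1{10}$ in the direction $u$. Then $w+u$ lies in the domain of $\Phi$, and $\rho(w+u)\le\rho(w)+3\ell$. The second derivative of $s\mapsto\Phi(w+su)$ lies in $[\ell^2/2,\,2\ell^2]$ for $s\in[0,1]$. In particular,*

$$\ell^2/4\le\Phi(w+u)-\Phi(w)-\Phi'\le\ell^2 .\tag{14}$$

*Proof.* Write $\phi(s)=\Phi(w+su)$. Let $\bar s\le1$ be maximal such that $w+su$ lies in the domain and has $\rho\le\log2$ for all $s\in[0,\bar s)$.

On this interval, Lemma 3 bounds the derivative of $(\phi'')^{-1/2}$ by $3/(2\sqrt2)$ in absolute value. Hence $0.9\ell\le(\phi'')^{1/2}\le1.2\ell$. By Lemma 3 again,

$$\rho(w+su)\le\rho(w)+3\ell\le\tfrac13+\tfrac3{10}<\log2 .$$

Since $\phi''$ is bounded, so is $\phi$, and therefore $w+\bar su$ lies in the domain. Continuity of $\rho$ now forces $\bar s=1$. $\square$

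*Proof of Theorem 1.* We first show that the minimum is attained and that $F$ blows up at the boundary. Choose $y$ in the interior of the dual cone of $\mathcal K$. Put $f_y=-\langle y,P\rangle$ and

$$J(x,L)=\mathbb Ef_y(x+Lg)-f_y(x).$$

The function $J$ is nonnegative and convex in $L\in\mathbb R^{n\times n}$, and $J(x,0)=0$.

If $J(x,L)=0$ for some $L\ne0$, then $f_y$ is affine on a line through $x$, with some direction $h$. Being convex, it is affine on every parallel line. Since $y$ is an interior point of the dual cone, this gives $D^2P[h,h]\equiv0$, contrary to (3).

It follows that $J(x,L)\ge c\|L\|$ for $\|L\|\ge1$, with $c>0$ uniform for $x$ in a compact set. On the domain of $\Phi$ we have $J(x,L)\le\langle y,P(x)+Cz\rangle$. So $L$ remains bounded there whenever $(x,z)$ does.

Jensen's inequality gives $P(x)+Cz-\psi\in\mathcal K$. By (5),

$$\Phi(x,z,L)\ge B(P(x)+Cz)-\kappa\log|\det L| .$$

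For $(x,z)\in X$, the function $\Phi(x,z,\cdot)$ is finite at small invertible $L$, and its sublevel sets are compact. Hence the minimum is attained. The last display also shows that $F\to\infty$ at the boundary of $X$.

Now fix a point of $X$ with minimizer $L_0$. For symmetric $H\succ-I$, put

$$G(x,z,H)=\Phi(x,z,L_0(I+H)).$$

Every positive definite matrix $LL^T$ arises from such an $H$, so $F=\min_HG$. The function $G$ is convex and $C^3$, and its Hessian in $H$ is positive definite. By the implicit function theorem, the minimizer $H(x,z)$ is locally $C^2$. Since $\nabla F=\nabla_{x,z}G$ at the minimizer, $F$ is $C^3$.

Move $(x,z)$ along a straight line through the chosen point, and let $\gamma(s)$ be the resulting curve $(x,z,H(x,z))$. The vector $\gamma''$ has only an $H$-component, and $\nabla_HG$ vanishes along $\gamma$. Therefore $DG[\gamma'']=0$ and $D^2G[\gamma',\gamma'']=0$. Differentiating successively gives

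$$F'=DG[\gamma'],\qquad F''=D^2G[\gamma',\gamma'],\qquad F'''=D^3G[\gamma',\gamma',\gamma'].$$

At the chosen point these are $\Phi'$, $\Phi''$ and $\Phi'''$ in one common direction, and $\rho=0$ there. By (10) and Lemma 3,

$$(F')^2\le\vartheta F'',\qquad|F'''|\le\tfrac3{\sqrt2}(F'')^{3/2}.$$

Thus $\frac98F$ satisfies (1) with parameter $\frac98\vartheta=\frac98\nu+1800d^4n$. $\square$

*Proof of Theorem 2.* Take $\mathcal K=\mathbb R^{m+1}_+$, $B(y)=-\sum_i\log y_i$, a scalar $z$, and

$$P(x)+Cz=\big(z-f_1(x),\ \dots,\ z-f_m(x),\ 1-\|x\|^2\big).$$

The last coordinate ensures (3). The form $M$ is positive definite, and $\vartheta=m+1+\kappa n$.

On the domain of $\Phi$ we have $\|x\|^2+\|L\|^2<1$. Hypercontractivity and Hölder's inequality then give $|\mathbb Ef_i(x+Lg)|\le\Gamma$, where $\Gamma=d^{d/2}$.

For $t>0$, the function $\Psi_t=tz+\Phi$ has compact sublevel sets. Let $w_t=(x_t,z_t,L_t)$ be a minimizer, so that $\rho(w_t)=0$, and put

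$$\Delta_t(w)=\Psi_t(w)-\Psi_t(w_t).$$

The algorithm maintains $\Delta_t(w)\le\delta:=1/625$ while increasing $t$. It never solves the minimization over $L$ exactly.

*Starting point.* Write

$$\Psi_t=\Big[tz-\sum_{i=1}^m\log\big(z-\mathbb Ef_i(x+Lg)\big)\Big]+\Big[-\log\big(1-\|x\|^2-\|L\|^2\big)-\kappa\log|\det L|\Big].$$

The second bracket is minimized at $x=0$ and $L=\sqrt{\kappa/(\kappa n+2)}\,I$. The first bracket is always at least $m-m\log(m/t)-t\Gamma$. At $z=\Gamma+m/t$ it is at most $m-m\log(m/t)+t\Gamma$. This point therefore has $\Delta_t\le2t\Gamma$, and we start with $t=\delta/(2\Gamma)$.

*Distance to the minimizer.* Suppose $0<\Delta=\Delta_t(w)\le\delta$. Write $w=w_t+u$, and let $\ell^2$ be the value of $\Phi''$ at $w_t$ in the direction $u$. If $\ell>1/10$, then (14) applied to $u/(10\ell)$, together with convexity, would give $\Delta\ge1/400>\delta$. So $\ell\le1/10$, and Lemma 4 yields

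$$\ell\le2\sqrt\Delta,\qquad\rho(w)\le3\ell\le\tfrac13 .\tag{15}$$

At $w_t$ we have $t\zeta=-\Phi'$ in every direction. Hence (10) gives

$$t|z-z_t|\le\sqrt\vartheta\,\ell .\tag{16}$$

*Centering.* One iteration replaces $w$ by $w+u_*$, where $u_*$ minimizes the quadratic function

$$u\mapsto\Psi_t'[u]+\Lambda M(u)\tag{17}$$

formed at $w$. Let $\lambda=\max\{\Psi_t'[u]:M(u)\le1\}$ and $\mu=\lambda^2/(4\Lambda)$. Then $\Psi_t'[u_*]=-2\mu$, and Lemma 3 gives $\Phi''\le\mu$ in the direction $u_*$. By (14),

$$\Psi_t(w+su_*)\le\Psi_t(w)-s\mu\qquad\text{if }0\le s\le1\text{ and }s^2\mu\le\tfrac1{100}.$$

If $\mu>1/100$, the choice $s=1/(10\sqrt\mu)$ would decrease $\Psi_t$ by more than $\Delta$, which is impossible. So the full step stays in the domain and decreases $\Psi_t$ by at least $\mu$.

To bound $\mu$ from below, write $w_t=w+\tilde u$. By Lemma 4 and (15), the value of $\Phi''$ at $w$ in the direction $\tilde u$ is at most $8\Delta$. Convexity along this line and Lemma 3 give

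$$\Delta\le-\Psi_t'[\tilde u]\le\lambda\sqrt{8\Lambda\Delta}.$$

Thus $\mu\ge\Delta/(32\Lambda^2)$. After $45\Lambda^2$ iterations we have $\Delta_t(w)\le\delta/4$. (If $\Delta=0$, then $u_*=0$ and there is nothing to prove.)

*Increasing $t$.* Let $c=1/50$ and $t^+=(1+c/\sqrt\vartheta)\,t$. Consider any direction $u$ at $w_t$ with $\ell=(\Phi'')^{1/2}\le1/10$. By (10) and (14),

$$\Psi_{t^+}(w_t+u)-\Psi_{t^+}(w_t)\ge-c\ell+\ell^2/4 .$$

The right side is at least $-c^2$, and it is positive at $\ell=1/10$. Convexity along lines therefore gives $\Delta_{t^+}(w_t)\le c^2$. If $\Delta=\Delta_t(w)\le\delta/4$, then (15) and (16) give

$$\Delta_{t^+}(w)=\Delta+(t^+-t)(z-z_t)+\Delta_{t^+}(w_t)\le\big(\sqrt\Delta+c\big)^2\le\delta .$$

So the invariant is preserved.

*Termination.* The point $(x_t,z_t)$ minimizes $tz+F$. By Theorem 1 and the standard bound on the central path [13, Section 5.3], $z_t$ exceeds the optimal value by at most $\vartheta/t$. By (16), $z$ exceeds it by at most $2\vartheta/t$. Jensen's inequality gives $f_i(x)<z$ for all $i$, and $\|x\|<1$.

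We may therefore stop once $t\ge2\vartheta/\epsilon$. This takes $O(\sqrt\vartheta\,\log(\vartheta\Gamma/\epsilon))$ updates of $t$, each with $45\Lambda^2$ iterations. For fixed $d$ this is the stated iteration count.

*Cost of an iteration.* For fixed $d$, Wick's formula gives the Gaussian means of a monomial and of its nonzero first and second partial derivatives in $O(1)$ operations, once $LL^T$ is known. Hence $O(N+mn^3)$ operations suffice to compute $\psi$, the vectors $L^T\,\mathbb E\nabla P_i(x+Lg)$, and the matrices

$$A_i=L^T\,\mathbb E\nabla^2P_i(x+Lg)\,L,\qquad i=1,\dots,m+1 .$$

Apart from the term $\kappa\|H\|^2$ in $M$, the function (17) depends on $H$ only through $\operatorname{tr}H$ and the numbers $\operatorname{tr}(A_iH)$. The optimal $H$ therefore lies in the span of $I,A_1,\dots,A_{m+1}$. Forming the Gram matrix of these matrices costs $O(m^2n^2)$ operations. What remains is a consistent linear system in $O(m+n)$ unknowns, which costs $O((m+n)^3)$ operations. Adding these costs proves the theorem. $\square$
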